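# The dense limit of a deep student machine, one layer at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Few models of deep learning can be solved with every layer trained. Yoshino (Phys. Rev. Research 5, 033068 (2023)) proposed one: a network of width $N$ and depth $L$, made of perceptrons with $c$ inputs and trained on $M=\alpha c$ examples, in the dense limit $N\gg c\gg1$. Its replicated free energy was derived by Plefka and cumulant expansions. We compute the same quantity by conditioning on one layer at a time, which reduces the problem to a central limit theorem for a single perceptron. The published formula turns out to be false, and we give a two-replica counterexample. We prove a corrected formula for every depth, every $\alpha$ and every integer number of replicas, in the sector where the symmetry among training patterns is unbroken and the bonds are delocalized. We also evaluate the replicated volume without these restrictions. Finally we show, without replicas, that the generalization error tends to $1/2$ as $L\to\infty$.

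## I. Introduction

Training a deep network constrains only its two ends, and one would like to know how far this constraint reaches into the hidden layers. Statistical mechanics approaches the question through the volume of the machines that fit the data.

This approach goes back to Gardner [3], and the teacher-student problem for one perceptron has been solved rigorously [4]. For several layers there are rigorous results when the weights are known [5], and replica calculations when they are not [6, 7]. Yoshino [2] proposed a free-energy functional of layer-dependent overlaps using a tree approximation. The main result of the sequel [1], its Eqs. (24) and (25), is that this functional is exact in the dense limit. The derivation uses a Fourier representation, a Legendre transform, two expansions and a classification of loop diagrams. We know of no later proof or correction.

Here we use the fact that the replicated volume is a probability. Given one layer, the perceptrons of the next are independent at every finite $N$, so loops never have to be counted. The resulting proof is short, but it leads to a different functional.

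Several ingredients are borrowed. Mozeika, Li and Saad [8] follow the joint law of a neuron's responses to all patterns through a sparse layered circuit. Conditioning on the previous layer is standard in the large-deviation theory of wide networks; see [9]. The closest earlier formula is due to Li and Saad [10]. Their rate function for two fully connected sign networks on one input has the same form as our spin term for two replicas. Our bound on generalization combines the arcsine recursion of [11] with a mutual-information estimate in the manner of [12]. A related computational obstruction to learning deep sign networks appears in [13].

Section II lists the results and Sec. III defines the model. Section IV states and discusses the theorems, and Sec. V concludes. The theorems are proved in Appendices A and B.

## II. Summary of results

- **The main formula of [1] is false as stated.** It can assign an arbitrarily large positive value to the normalized logarithm of a probability (Proposition 2).
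- **A corrected formula holds** in the pattern-symmetric, delocalized sector, about which [1] expands. The correction moves one average from inside the interaction term to outside it (Theorem 1(a)). The complete proof occupies Appendices A.2–A.4.
- **Some restriction is needed.** In the unrestricted replicated volume only the entropy of the bonds survives (Theorem 1(b)).
- **Generalization does not survive the deep limit.** In the dense limit the error obeys $(1-2\epsilon)^2\le 2\alpha\ln2/L$. The same bound holds for the mean squared teacher-student overlap in the first layer (Theorem 3).

We do not justify the continuation to a non-integer number of replicas, which is also assumed in [1]. Thus we do not determine the quenched free energy or the learning curve at finite depth.

## III. Model

### A. Multi-layer perceptron network

Each layer $l=0,\dots,L$ contains $N$ Ising spins. For $l\ge1$, each spin is the output of a perceptron $\blacksquare$ with parents $\blacksquare(1),\dots,\blacksquare(c)$ in layer $l-1$:

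$$
S_\blacksquare=\operatorname{sgn}\Big(\frac1{\sqrt c}\sum_{k=1}^cJ^k_\blacksquare S_{\blacksquare(k)}\Big).\tag{1}
$$

Under the prior, the bond vectors $J_\blacksquare$ are independent and uniform on the sphere $|J|^2=c$. Ties in (1) have probability zero.

### B. Dense coupling

Every parent is chosen independently and uniformly from the previous layer, which defines the graph $G$. Requiring distinct parents changes the law of one perceptron by $O(c^2/N)$ and affects nothing below. The dense limit is $N\to\infty$ followed by $c\to\infty$, with $L$ fixed and $M/c\to\alpha\in(0,\infty)$.

### C. Teacher-student setting

A teacher drawn from the prior receives $M$ independent uniform inputs. Let $\mathbf S_l$ be the $N\times M$ array of its spins in layer $l$. The student uses the same graph and is drawn from the prior conditioned on mapping $\mathbf S_0$ to $\mathbf S_L$. The generalization error $\epsilon$ is the probability that the two machines disagree at a given output spin on a fresh uniform input. This is the mean of Eq. (7) of [1].

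### D. Gardner's volume

Gardner's volume $V$ is the prior probability of mapping $\mathbf S_0$ to $\mathbf S_L$. Average $V^s$ over the graph, the inputs and the teacher. The result is the probability that $n=1+s$ independent machines, sharing a random graph and random inputs, produce the same outputs.

Reference [1] writes this quantity as a trace of step functions over bonds and hidden spins. For given bonds, only the spin configuration generated by (1) can contribute. The two expressions therefore agree once the bond measure is normalized.

### E. Symmetries

The *word* of a neuron is the $M\times n$ array $(S^{\mu a})$ of its values on pattern $\mu$ in replica $a$. Let $\pi_l$ be the empirical law of the $N$ words in layer $l$. The input words are sampled from $\nu$, the uniform law on words with $n$ identical columns.

Permuting the patterns permutes the rows of every word. Since (1) is odd, reversing one input pattern reverses one row of every word. A law on words is *symmetric* if it is invariant under both operations. We write $\bar\pi$ for the average of $\pi$ over the group they generate.

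## IV. Replica theory

### A. Formalism

#### 1. Order parameters

As in [1], each perceptron carries two overlap matrices,

$$
Q_{ab,\blacksquare}=\frac1c\sum_kJ^{ka}_\blacksquare J^{kb}_\blacksquare,\qquad
q_{ab,\blacksquare}=\frac1M\sum_\mu S^{\mu a}_\blacksquare S^{\mu b}_\blacksquare .
$$

A *profile* consists of positive definite matrices $Q(1),\dots,Q(L)$ with unit diagonal, and matrices $q(0),\dots,q(L)$ in the convex hull of $\{\sigma\sigma^{\mathsf T}:\sigma\in\{\pm1\}^n\}$. Both $q(0)$ and $q(L)$ equal the all-ones matrix $\mathbf 1$. We put

$$
\Sigma(l)=Q(l)\circ q(l-1),
$$

where $\circ$ is the entrywise product. By Schur's product theorem, $\Sigma(l)$ is positive definite.

#### 2. Replicated Gardner volume and free energy

Fix $\delta>0$. Let $\mathcal V_n$ be the probability that every perceptron of every layer $l$ has $Q_\blacksquare$ and $q_\blacksquare$ within $\delta$ of $Q(l)$ and $q(l)$, entry by entry. In the output layer we require $q_\blacksquare=\mathbf 1$ exactly. This is the replicated volume at the given profile.

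Let $\mathcal V_n^{\rm sym}$ be the probability that, in addition,

1. all bonds are *delocalized*, meaning $|J^{ka}_\blacksquare|\le c^{1/4}$;
2. the pattern symmetry is unbroken, meaning $\|\pi_l-\bar\pi_l\|_{\rm TV}\le e^{-M^2}$ for all $l$.

Because $N\to\infty$ first, this tolerance is much larger than the sampling fluctuations. The two conditions reflect the reference measure of [1], which has Gaussian bonds and independent, equivalent, sign-symmetric patterns.

Let $P_\Lambda$ be the law of the signs of a centered Gaussian vector with covariance $\Lambda$. The interaction term of [1] is

$$
\mathcal F_{\rm int}[\Lambda]=-\ln P_\Lambda(+,\dots,+).
$$

For a law $p$ on $\{\pm1\}^n$, write $H(p)$ for its entropy and $\langle\cdot\rangle_p$ for its average. Let $\mathcal P_l$ be the set of laws with $\langle\sigma\sigma^{\mathsf T}\rangle_p=q(l)$.

**Theorem 1.** *Fix integers $n,L\ge1$, a number $\alpha>0$ and a profile. Take the dense limit and then $\delta\to0$, using either upper or lower limits.*

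*(a) The quantity $(NM)^{-1}\ln\mathcal V_n^{\rm sym}$ tends to*

$$
s_n=\sum_{l=1}^L\Big\{\frac{\ln\det Q(l)}{2\alpha}+\max_{p\in\mathcal P_l}\Big[H(p)-\big\langle\mathcal F_{\rm int}[\Sigma(l)\circ\sigma\sigma^{\mathsf T}]\big\rangle_p\Big]\Big\}.\tag{2}
$$

*(b) The quantity $(NM)^{-1}\ln\mathcal V_n$ tends to $\frac1{2\alpha}\sum_l\ln\det Q(l)$.*

Since $P_\Sigma(\sigma)=\exp(-\mathcal F_{\rm int}[\Sigma\circ\sigma\sigma^{\mathsf T}])$, the maximum in (2) equals $-\mathcal R_l$, where

$$
\mathcal R_l=\min_{p\in\mathcal P_l}D(p\,\|\,P_{\Sigma(l)})\ge0\tag{3}
$$

and $D$ is relative entropy. Each layer thus pays for the departure of its spin overlap from the one that forward propagation would produce.

Part (b) comes from rare, slightly biased inputs. Atypical bonds amplify the bias until the $M$ patterns collapse onto a bounded number of internal states. These configurations break the pattern symmetry and cost only $e^{-o(NM)}$.

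### B. Analysis

#### 1. The published functional

In our notation, Eqs. (24) and (25) of [1] read

$$
s_n^{\rm Y}=\sum_{l=1}^L\Big\{\frac{\ln\det Q(l)}{2\alpha}+\max_{p\in\mathcal P_l}\Big[H(p)-\mathcal F_{\rm int}\big[\Sigma(l)\circ\langle\sigma\sigma^{\mathsf T}\rangle_p\big]\Big]\Big\}.\tag{4}
$$

Indeed, $\max H(p)$ is the spin entropy of [1], and the argument of $\mathcal F_{\rm int}$ is $\lambda(l)=q(l-1)\circ Q(l)\circ q(l)$. The entropy at $l=L$ is the constant $\ln2$, which accounts for summing over the teacher's outputs. Equations (2) and (4) agree when $L=1$. They also agree in the liquid state, where all bond overlaps and hidden spin overlaps vanish, so their normalizations match.

**Proposition 2.** *For $n=2$ and $\alpha=200$ there are profiles with $s_2^{\rm Y}>0.005(L-1)-0.7$. Moreover, for every $L\ge2$ and every $\alpha$ there are profiles on which (4) differs from both limits in Theorem 1.*

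*Proof.* For two replicas we identify each matrix with its off-diagonal entry. Then $e^{-\mathcal F_{\rm int}[\lambda]}=\frac14+\frac1{2\pi}\arcsin\lambda$. With $h_2$ the binary entropy, layer $l$ contributes to (4) the amount

$$
\frac{\ln(1-Q(l)^2)}{2\alpha}+\Big[h_2\Big(\frac{1+q(l)}2\Big)-\ln2\Big]+\ln\Big(1+\frac2\pi\arcsin\lambda(l)\Big).
$$

Take $Q(l)=0.95$ everywhere and $q(l)=1/2$ in the hidden layers, so that $\lambda(l)\ge0.2375$. Each hidden layer contributes at least $-0.0059-0.1309+0.1420>0.005$. The output layer contributes more than $-0.7$.

For the second assertion, take $q(l)=0$ in the hidden layers and $Q(1)\ne0$. Then

$$
s_2-s_2^{\rm Y}=\tfrac12\ln\Big[1-\big(\tfrac2\pi\arcsin Q(1)\big)^2\Big]<0,
$$

while the limit in Theorem 1(b) is $s_2^{\rm Y}+\ln2$. ∎

The first assertion does not use Theorem 1. A probability is at most one, so no choice of sector can make (4) correct.

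The discrepancy can be traced to the second-order terms in Appendix B 4 of [1]. There a tree diagram with two branches is said to cancel under the Legendre transform. Let $\eta_{\mu a}$ be the Fourier variables of one perceptron and put $v_\mu=(\eta_{\mu a}\eta_{\mu b}\Sigma_{ab})_{a<b}$. Let $\chi$ be the covariance of the products $S^aS^b$ of its own output spins. The diagram contributes $\frac12\sum_\mu v_\mu^{\mathsf T}\chi v_\mu$.

All patterns share one conjugate field. The Legendre transform therefore subtracts only $\frac M2\bar v^{\mathsf T}\chi\bar v$, where $\bar v$ is the mean of the $v_\mu$. The remainder,

$$
\tfrac12\sum_\mu(v_\mu-\bar v)^{\mathsf T}\chi\,(v_\mu-\bar v),
$$

is of order $M$ and carries no factor $1/c$ or $c/N$.

#### 2. Order parameters and generalization error

Reference [1] predicts an ordered region next to each boundary and an error $\epsilon<1/2$, both independent of $L$ in deep networks. One might hope that these predictions survive the failure of (4) at integer $n$. The next result concerns the teacher-student problem itself, with no replicas and no restriction to a sector.

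**Theorem 3.** *Let $Q_\blacksquare$ be the teacher-student bond overlap at a perceptron of the first layer. For every $L$ and $\alpha$,*

$$
\limsup_{c\to\infty}\limsup_{N\to\infty}\ \max\big\{\mathbb E\,Q_\blacksquare^2,\ (1-2\epsilon)^2\big\}\le\frac{2\alpha\ln2}L.\tag{5}
$$

In the first layer, $Q_\blacksquare^2$ is invariant under the gauge transformations of [1], so its decay is not an effect of that symmetry. At fixed $\alpha$, both this order parameter and the ability to generalize vanish as $L\to\infty$.

Reference [1] evaluates $\epsilon$ from $(V_{M+1}/V_M)^{1/N}$, where $V_M$ is the volume for $M$ patterns. That ratio concerns all $N$ outputs jointly and need not give the error on a single one. Theorem 3 bounds $\epsilon$ as defined. It does not exclude order near the output, and it does not address the finite-size simulations of [1].

## V. Conclusions

At integer replica number the dense limit can be solved without any expansion. Conditional independence reduces the network to one perceptron per layer, and pattern symmetry reduces that perceptron to the central limit theorem. The output spin multiplies all $c$ inputs at once, so it does not self-average with them. This is why (2) replaces (4).

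It remains open whether the replica-symmetric continuation of (2) gives the quenched free energy. Any correct learning curve must obey (5).

## Appendix A: Details of the replica theory

Here $o(M)$ denotes a term whose ratio to $M$ vanishes as $c\to\infty$ and then $\delta\to0$, uniformly in the laws, bonds and words involved.

### 1. Standard facts

**(F1) Types** [14]. For $r$ independent samples from a law $P$ on a fixed finite set, each possible empirical law $p$ has probability $e^{-rD(p\|P)+O(\ln r)}$.

**(F2) Spherical bonds.** The overlap matrix of $n\le c$ independent uniform bond vectors has density proportional to $(\det Q)^{(c-n-1)/2}$ [15]. Given this matrix, each vector is still uniform, by rotation invariance. A coordinate of a uniform vector has even moments at most those of a standard Gaussian, and hence Gaussian tail bounds. Laplace's method therefore gives

$$
\ln\Pr[Q_\blacksquare\text{ within }\delta\text{ of }Q]=\tfrac c2\ln\det Q+o(M),\tag{A1}
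$$

with or without the requirement of delocalization.

**(F3) Sampling without replacement** [16]. A sum $Y$ of $r$ draws without replacement from a list of signs satisfies $\mathbb Ee^{t(Y-\mathbb EY)}\le e^{rt^2/2}$.

**(F4) Central limit theorem.** Consider sums of independent centered vectors in $\mathbb R^n$ with entries bounded by $c^{-1/4}$. If their covariance tends to a matrix $\Lambda$ with unit diagonal as $c\to\infty$, the law of their signs tends to $P_\Lambda$. This holds along every such sequence, and hence uniformly.

**(F5) Entropy inequality** [14]. We have $\mathbb E_{P'}f\le D(P'\|P)+\ln\mathbb E_Pe^f$. Taking $f=-1_E\ln P(E)$ gives $-P'(E)\ln P(E)\le D(P'\|P)+\ln2$.

### 2. One layer at a time

Let $E_l$ be any condition on the bonds and the word of a single perceptron. Suppose its parents' words are drawn independently from a law $\pi$. Write $z_l(\pi)$ for the probability of $E_l$, and $T_l\pi$ for the law of its word given $E_l$ (arbitrary if $z_l(\pi)=0$). Coupling the parents gives

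$$
|z_l(\pi)-z_l(\pi')|\le c\,\|\pi-\pi'\|_{\rm TV},\tag{A2}
$$

and shows that $T_l$ is continuous wherever $z_l>0$.

Given all earlier layers, the $N$ perceptrons of layer $l$ are independent copies of this experiment with $\pi=\pi_{l-1}$. They all satisfy $E_l$ with probability $z_l(\pi_{l-1})^N$. Given that they do, their words are independent with law $T_l\pi_{l-1}$. Hence, for any set $\mathcal B$ of sequences $(\pi_0,\dots,\pi_L)$,

$$
\Pr[\text{all conditions hold and }(\pi_l)\in\mathcal B]=\widetilde{\mathbb E}\Big[1_{\mathcal B}\prod_{l=1}^Lz_l(\pi_{l-1})^N\Big].\tag{A3}
$$

Under $\widetilde{\mathbb E}$, the law $\pi_0$ is the empirical law of $N$ samples from $\nu$, and $\pi_l$ is that of $N$ samples from $T_l\pi_{l-1}$.

For a lower bound, choose any law $\pi_0^*$ on input words and put $\pi_l^*=T_l\pi_{l-1}^*$. Assume that every $z_l(\pi^*_{l-1})$ is positive. Restrict (A3) to one value of $\pi_0$, chosen to converge to $\pi_0^*$ as $N\to\infty$. By continuity and the law of large numbers, each $\pi_l$ then converges to $\pi_l^*$ in probability. If $\mathcal B$ contains a neighborhood of $(\pi_l^*)$, fact (F1) gives

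$$
\liminf_{N\to\infty}\frac1N\ln\Pr[\cdots]\ge-D(\pi_0^*\|\nu)+\sum_l\ln z_l(\pi_{l-1}^*).\tag{A4}
$$

### 3. A single perceptron

Now let $E_l$ consist of the overlap conditions defining $\mathcal V_n$, together with delocalization.

**Lemma.** *If $\pi$ is symmetric and supported on words with overlap within $\delta$ of $q(l-1)$, then*

$$
\ln z_l(\pi)=\tfrac c2\ln\det Q(l)-M\mathcal R_l+o(M).
$$

*Proof.* The bonds contribute (A1). Fix bonds satisfying $E_l$ and write $\Sigma=\Sigma(l)$. It suffices to show that, for every word $x$ with rows $x^\mu$,

$$
\Pr[\text{the output word is }x]=e^{o(M)}\prod_\mu P_\Sigma(x^\mu).\tag{A5}
$$

Indeed, summing (A5) over the allowed words gives $e^{-M\mathcal R_l+o(M)}$ by (F1) and (3). For $l=L$ the sum of the products is exactly $[2P_\Sigma(+,\dots,+)]^M=e^{-M\mathcal R_L}$.

By sign symmetry, the word of parent $k$ can be written as $(\zeta_k^\mu\xi_k^{\mu a})$. Here $\xi_k\sim\pi$, the $\zeta_k^\mu$ are uniform signs, and all these variables are independent. Given $\xi$, the fields

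$$
h^{\mu a}=\frac1{\sqrt c}\sum_k\zeta_k^\mu J^{ka}\xi_k^{\mu a}
$$

are independent for different $\mu$. Their covariances are

$$
\Sigma^\mu_{ab}=\frac1c\sum_kJ^{ka}J^{kb}\xi_k^{\mu a}\xi_k^{\mu b}.
$$

To control these covariances, condition on the multiset of rows of each $\xi_k$. By permutation symmetry the rows appear in uniformly random order. Since $\sum_k|J^{ka}J^{kb}|\le c$, the conditional mean of $\Sigma^\mu_{ab}$ is within $2\delta$ of $\Sigma_{ab}$. Delocalization gives $\sum_k(J^{ka}J^{kb}/c)^2\le c^{-1/2}$. By (F3) and Chernoff's bound, for any nonempty set $B$ of patterns and either sign,

$$
\Pr\Big[\pm\sum_{\mu\in B}(\Sigma^\mu_{ab}-\Sigma_{ab})>3\delta|B|\Big]\le e^{-\delta^2|B|\sqrt c/2}.\tag{A6}
$$

Call $\mu$ *bad* if $\Sigma^\mu$ is not within $3\delta$ of $\Sigma$. Applying (A6) to singletons shows that, with probability tending to one, no pattern is bad. If more than $\delta M$ patterns are bad, at least $\delta M/n^2$ of them deviate in the same entry and direction. A union bound over $B$ shows that this has probability at most

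$$
n^2\,2^M\exp\big(-\delta^3M\sqrt c/(2n^2)\big).\tag{A7}
$$

Let $\kappa=\min_\sigma P_\Sigma(\sigma)$, which is positive because $\Sigma$ is positive definite. For a pattern that is not bad, (F4) gives

$$
\Pr[\operatorname{sgn}h^\mu=x^\mu\mid\xi]=e^{o(1)}P_\Sigma(x^\mu).
$$

The event that no pattern is bad now gives the lower bound in (A5). For the upper bound, at most $\delta M$ bad patterns raise the product by a factor of at most $\kappa^{-\delta M}=e^{o(M)}$. The remaining probability (A7) is negligible compared with $\kappa^M\le\prod_\mu P_\Sigma(x^\mu)$. ∎

### 4. Proof of Theorem 1(a)

In (A3), let $\mathcal B$ be the condition of unbroken symmetry.

For the upper bound, (A2) gives $z_l(\pi_{l-1})\le z_l(\bar\pi_{l-1})+ce^{-M^2}$ on $\mathcal B$. The symmetry operations preserve overlaps, so the Lemma applies to $\bar\pi_{l-1}$.

For the lower bound, take $\pi_0^*=\nu$ in (A4). The symmetry operations commute with (1) and preserve $E_l$. Hence every $\pi_l^*$ is symmetric, and the Lemma applies again.

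Both bounds give (2). ∎

### 5. Proof of Theorem 1(b)

Dropping the conditions on the spins and using (A1) gives the upper bound.

For the lower bound, choose an integer $K$ and vectors $\tau^1(l),\dots,\tau^K(l)\in\{\pm1\}^n$ such that $K^{-1}\sum_g\tau^g(l)\tau^g(l)^{\mathsf T}$ is within $\delta/2$ of $q(l)$. Take $\tau^g(L)=(1,\dots,1)$. Split the patterns into $K$ blocks of nearly equal size, and let $g(\mu)$ be the block of $\mu$.

Keep the bond conditions in $E_l$. Replace the spin condition by the requirement that the word have rows $u^{g(\mu)}\tau^{g(\mu)}(l)$ for some signs $u^1,\dots,u^K$. For large $M$ this implies the original condition.

*Input layer.* Put $m=c^{-1/5}$. Define $\pi_0^*$ by drawing independent uniform signs $u^g$, and then independent spins $X^\mu$ with means $mu^{g(\mu)}$. By convexity, $D(\pi_0^*\|\nu)\le Mm^2=o(M)$.

*First layer.* Write $J^a=\sqrt c\,Z^a/|Z^a|$, with independent standard Gaussian vectors $Z_k\in\mathbb R^n$. Let $(u_k,X_k)$ be the variables of parent $k$. Change the law of $Z_k$, given these variables, to the Gaussian with covariance $Q(1)$ and mean $m\sum_gu_k^g\tau^g(1)$. The total relative entropy of this change is

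$$
-\tfrac c2\ln\det Q(1)+\tfrac12cnKm^2.
$$

Under the new law the bond conditions hold with probability tending to one, by the law of large numbers and Gaussian tails. The products $Z_k^aX_k^\mu$ are independent in $k$ and uniformly sub-Gaussian, with mean $m^2\tau_a^{g(\mu)}(1)$. Their sum has the wrong sign with probability $e^{-\Omega(cm^4)}=e^{-\Omega(c^{1/5})}$. A union bound over $\mu$ and $a$ shows that $E_1$ has probability tending to one. By (F5),

$$
\ln z_1(\pi_0^*)\ge\tfrac c2\ln\det Q(1)+o(M).
$$

*Later layers.* The law $\pi_0^*$ and all conditions $E_l$ are invariant under reversal of a whole block. For $l\ge2$, the block signs under $\pi_{l-1}^*$ are therefore independent and uniform. Given admissible bonds, a perceptron sees only $K$ distinct field vectors. They are independent, with covariances $Q_\blacksquare\circ\tau^g(l-1)\tau^g(l-1)^{\mathsf T}$, which are uniformly positive definite for small $\delta$. By (F4), they have the required signs with probability bounded below independently of $c$. Thus $\ln z_l(\pi_{l-1}^*)=\frac c2\ln\det Q(l)+o(M)$.

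Substituting these estimates in (A4) completes the proof. ∎

## Appendix B: Details of the teacher-student bounds

We prove Theorem 3 using elementary information theory [17]. Primes denote the student, and $\mathbf J_1$ denotes the teacher's first-layer bonds. Given $(G,\mathbf S_0,\mathbf S_L)$, teacher and student are independent and identically distributed. In particular, the student's bonds have the prior law.

### 1. The first layer

Let $\phi_l(x)$ be the entropy of the output of a random machine of depth $l$ on a fixed input array $x$, conditional on its random graph. Put $H_l=\mathbb E\phi_l(\mathbf S_0)$, so that $H_0=0$ and $H_l\le NM\ln2$. Then

$$
I_l:=I(\mathbf J_1;\mathbf S_l\mid\mathbf S_0,G)=H_l-\mathbb E\phi_{l-1}(\mathbf S_1).
$$

We claim that $\mathbb E\phi_{l-1}(\mathbf S_1)=H_{l-1}+o(N)$ as $N\to\infty$ at fixed $c$ and $M$.

Suppose $x$ and $x'$ differ at a fraction $\gamma$ of the neurons, and run the same random machine on both. A given output word differs with probability at most $c^L\gamma$. Fano's inequality, applied to each output word, gives $|\phi_l(x)-\phi_l(x')|/N\to0$ as $\gamma\to0$, uniformly in $N$.

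The empirical word laws of $\mathbf S_0$ and $\mathbf S_1$ both converge in probability to the uniform law on $\{\pm1\}^M$. For $\mathbf S_1$ this follows from the law of large numbers and sign symmetry. After relabeling neurons, the two arrays therefore differ at a vanishing fraction of them. Since $\phi_l$ is invariant under relabeling and $\phi_l/N$ is bounded, the claim follows.

By data processing, $I_1\ge I_2\ge\dots\ge I_L$. The sum telescopes, so

$$
L\,I_L\le\sum_{l=1}^LI_l=H_L+o(N)\le NM\ln2+o(N).
$$

The teacher's bond vectors are independent. Data processing then also gives

$$
\sum_{\blacksquare\in1}I(J_\blacksquare;J'_\blacksquare)\le I(\mathbf J_1;\mathbf J_1')\le I_L,
$$

and the $N$ terms on the left are equal by symmetry.

For independent bond vectors, $\sqrt c\,Q_\blacksquare$ has the law of one coordinate. The moment bound in (F2), together with (F5), shows that for $0<\theta<1/2$,

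$$
\theta c\,\mathbb EQ_\blacksquare^2\le I(J_\blacksquare;J'_\blacksquare)-\tfrac12\ln(1-2\theta).
$$

Divide by $\theta c$, take the dense limit, and let $\theta\uparrow1/2$. This proves the bound on $\mathbb EQ_\blacksquare^2$.

### 2. Propagation to the output

Here $o(1)$ refers to the dense limit. Let $t_\blacksquare$ be the average of $S_\blacksquare S'_\blacksquare$ over a fresh input, so that $t=1$ on the input layer. Put

$$
\rho_\blacksquare=\frac1c\sum_kJ^k_\blacksquare J'^k_\blacksquare\,t_{\blacksquare(k)},\qquad
a_l=\frac1N\,\mathbb E\sum_{\blacksquare\in l}t_\blacksquare^2 .
$$

With probability $1-o(1)$, the ancestors of $\blacksquare$ form a tree and both of its bond vectors are delocalized. The parents' spin pairs then depend on disjoint sets of test inputs, so they are independent. They are centered because (1) is odd. By (F4),

$$
t_\blacksquare=\tfrac2\pi\arcsin\rho_\blacksquare+o(1).
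$$

Since $|\frac2\pi\arcsin\rho|\le|\rho|$, we obtain $\mathbb Et_\blacksquare^2\le\mathbb E\rho_\blacksquare^2+o(1)$. In the first layer $\rho_\blacksquare=Q_\blacksquare$, so $a_1\le2\alpha\ln2/L+o(1)$.

For later layers, the Cauchy–Schwarz inequality gives

$$
\sum_{\blacksquare\in l}\rho_\blacksquare^2\le\sum_{j\in l-1}w_jt_j^2,\qquad
w_j=\frac1c\sum_{(\blacksquare,k):\,\blacksquare(k)=j}(J^k_\blacksquare)^2 .
$$

The graph is independent of the teacher's bonds. Hence $w_j$ has conditional mean one given those bonds, and its variance is at most $3/c$. Because $t_j^2\le1$, we have $w_jt_j^2\le t_j^2+|w_j-1|$. Therefore $a_l\le a_{l-1}+o(1)$.

Finally, $1-2\epsilon=N^{-1}\mathbb E\sum_{\blacksquare\in L}t_\blacksquare$. Hence $(1-2\epsilon)^2\le a_L\le a_1+o(1)$, which completes the proof of (5). ∎
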